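\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\LID}{\cL_{\mathrm{ID}}}
\newcommand{\ttr}{\theta_{\mathrm{tr}}}
\newcommand{\tre}{\theta_{\mathrm{ret}}}

\title{The Minimax Utility and Deletion Capacity\\ of Convex Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

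\begin{document}
\maketitle

\begin{abstract}
How many training points can be unlearned under given budgets for error, computation and indistinguishability? For convex learning with worst-case deletions, the optimal error was known only for smooth, strongly convex losses, and only up to the condition number. We determine the minimax excess population risk up to absolute constants. The bound is simultaneously tight in the sample size $n$, the number of deletions $f\le n/8$, the total number $T$ of gradient evaluations, the unlearning budget $\eps$, the dimension $d$, and the constants of the loss. It covers losses that are neither smooth nor strongly convex. For convex Lipschitz losses the rate is $\min\{n,T\}^{-1/2}+(f/n)e^{-\eps/(d+1)}$, where the stability argument gives $\sqrt{f/n}$. For strongly convex losses and $\eps\le d$ it is $\min\{n,T\}^{-1}+(f/n)^2$, with no condition number. Our main tool is a reduction: any convex learner withstands worst-case deletions when it is run on a random subsample of the retained data. We also show that the usual target of unlearning, the empirical risk minimizer of all retained data, is polynomially suboptimal. For strongly convex losses and $f\le\sqrt n$, its worst-case risk is $\widetilde\Theta(\sqrt f/n)$, while the optimum is $\Theta(1/n)$.
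\end{abstract}

\section{Introduction}

A machine unlearning procedure receives a request to remove some training points. It must return a model that is statistically close to one trained without them, and the model should still predict well. Deletion requests need not be random, so the standard measure of utility lets an adversary choose them after seeing the data. The largest number of deletions that a procedure can tolerate is its \emph{deletion capacity} \citep{sekhari}.

For smooth, strongly convex losses, \citet{allouah} proved that the deletion capacity need not decay with the dimension. They asked for the largest number of deletions possible when the budgets for computation, utility and unlearning are all fixed. For the same losses, \citet{regehr} found the optimal utility, without a computation budget, up to a factor of the condition number $\kappa$.

Both upper bounds control how far deletions move the empirical risk minimizer (ERM), and then convert distance into risk. The conversion costs a factor $\kappa$ for smooth losses and a square root for non-smooth ones. For general convex losses, regularization and stability give risk $\sqrt{f/n}$ after $f$ deletions from $n$ points. This bound preserves the statistical rate $1/\sqrt n$ for only a constant number of deletions. We show that the right number is $\sqrt n$.

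\paragraph{Contributions.}
We answer the question of \citet{allouah} for convex Lipschitz learning, and we close the gap left by \citet{regehr}. Table~\ref{tab} lists the main special cases.
\begin{itemize}[leftmargin=6mm]
\item Theorem~\ref{thm:red} reduces exact unlearning under worst-case deletions to ordinary learning. It applies to any learner, and it loses no logarithm, dimension factor or condition number.
\item Theorem~\ref{thm:main} gives matching upper and lower bounds for all budgets. Smoothness affects the optimal risk only when $\eps\gg d$, and we find its effect there as well.
\item Theorem~\ref{thm:erm} shows that retraining the ERM does not attain the optimal risk. A sharper analysis of methods that track this minimizer therefore could not have closed the gap.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\toprule
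&\multicolumn{2}{c}{Earlier dimension-free bound}&\multicolumn{2}{c}{This paper (tight)}\\
Losses&Risk&Capacity&Risk&Capacity\\
\midrule
Convex&$\sqrt{f/n}$&$n\alpha^2$&$1/\sqrt n+f/n$&$n\alpha$\\
Strongly convex&$f/n$&$n\alpha$&$1/n+f^2/n^2$&$n\sqrt\alpha$\\
Strongly convex, smooth&$\kappa(1/n+f^2/n^2)$&$n\sqrt{\alpha/\kappa}$&$1/n+f^2/n^2$&$n\sqrt\alpha$\\
\bottomrule
\end{tabular}
\caption{Excess risk, and deletion capacity at an attainable error $\alpha$, for normalized Lipschitz losses and $\eps\le d$. The first two earlier bounds follow from the stability of regularized ERM \citep{be,ssss}. The third is from \citet{allouah} and \citet{regehr}.}
\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Certified unlearning.}
Unlearning goes back to \citet{cao}, and its approximate versions to \citet{ginart} and \citet{guo}. \citet{neel} analyzed gradient descent with output perturbation. \citet{sekhari} began the study of population risk, and \citet{huang} found the capacity of methods based on differential privacy. \citet{ullah} and \citet{vw} study when unlearning is faster than retraining, a question that we do not address.

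The closest work is \citet{regehr}. We use their definition of utility. We also use their mechanism, which hides a small ball inside a large one, and the plan of their lower bound, in which many instances collapse to one retained set. They apply the mechanism to the output model. We apply it to the center of a penalty, which limits the harm done when the large ball is sampled.

\textbf{Generalization and contamination.}
In high-dimensional convex learning, small empirical risk does not imply small population risk \citep{ssss,feldman,burla}. Our hard instance for ERM borrows from these works the use of directions that the sample fails to penalize. \citet{carmon} split a convex loss into a linear part and a nonnegative Bregman part, and used multiplicative concentration for the latter. Their bound has a term $\widetilde O(d/n)$ that comes from a covering argument. We use their decomposition with a change of measure in place of the covering, in the spirit of max-information \citep{dwork}.

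In robust statistics, worst-case deletion is called adaptive subtractive contamination. \citet{blanc} showed that subsampling reduces adaptive adversaries to oblivious ones at a polynomial cost in sample size, and that some tasks require such a cost. For deletions in convex learning, our reduction pays a constant factor. \citet{gao} treat general contamination in convex optimization, with rates that depend on the dimension.

\section{Problem Statement}

Let $\cW\subset\R^d$ be compact and convex, with diameter at most $D$. For each data point $z$, the loss $\ell(\cdot\,;z):\R^d\to\R$ is convex. We call $(\cW,\ell)$ a \emph{$(G,D,L,\mu)$-problem} if, for all $z$, all $\theta,\theta'\in\cW$ and all $g\in\partial\ell(\theta;z)$,
\begin{equation}\label{eq:class}
\norm g\le G,\qquad
\frac\mu2\norm{\theta'-\theta}^2\le\ell(\theta';z)-\ell(\theta;z)-\ip{g,\theta'-\theta}\le\frac L2\norm{\theta'-\theta}^2 .
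\end{equation}
We allow $\mu=0$ and $L=\infty$. We write $\nabla\ell$ for a fixed choice of subgradient. All losses are assumed integrable and all maps measurable.

For a distribution $\cD$, let $\cL(\theta)=\E_{z\sim\cD}\,\ell(\theta;z)$. Let $\theta^\star$ minimize $\cL$ over $\cW$, and put $\Delta(\theta)=\cL(\theta)-\cL(\theta^\star)$. The average loss over a dataset $S$ is $\cL_S$. The closed Euclidean ball is $B(c,r)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Throughout, $1\le f\le n/8$ and $\min\{n,T\}\ge16$. A training procedure $\cA$ maps a dataset $S$ to a state, which may contain $S$. An unlearning procedure $\cU$ maps a forget set $S_f\subset S$ and this state to a model in $\cW$. A request $(S,S_f)$ is \emph{admissible} if $|S|\le n$ and $|S\setminus S_f|\ge n-f$.

\begin{definition}[Unlearning]
Let $P$ be the law of $\cU(S_f,\cA(S))$ and $Q$ the law of $\cU(\varnothing,\cA(S\setminus S_f))$. The pair $(\cU,\cA)$ satisfies \emph{$\eps$-unlearning} if $e^{-\eps}Q\le P\le e^\eps Q$ for every admissible request. The case $\eps=0$ is \emph{exact} unlearning. The pair satisfies \emph{weak $\eps$-unlearning} if, for every admissible request and every event $E$,
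\begin{equation}\label{eq:weak}
P(E)\ge1/2\quad\Longrightarrow\quad Q(E)\ge e^{-\eps}/4 .
\end{equation}
\end{definition}

Our algorithms satisfy the first notion, and our lower bound assumes only the second. The results thus hold for every notion in between. One such notion is $(\eps,\delta)$-unlearning with $\delta\le1/4$. Another is the R\'enyi condition $\mathrm D_q(P\|Q)\le\eps$ of \citet{allouah} with $q\ge2$, because $P(E)^2\le e^{\mathrm D_2(P\|Q)}Q(E)$.

\begin{definition}[Utility and cost]
The \emph{risk} of $(\cU,\cA)$ on $\cD$ is
\[
\LID(\cU,\cA)=\max_{n-f\le n'\le n}\ \E_{S\sim\cD^{n'}}\Big[\max_{S_f:\ (S,S_f)\text{ admissible}}\E\,\Delta\big(\cU(S_f,\cA(S))\big)\Big],
\]
where the inner expectation is over the coins of the pair. The pair has \emph{cost} at most $T$ if it reads the data only by evaluating $\ell(\theta;z)$ and $\nabla\ell(\theta;z)$ at single data points, and does so at most $T$ times in training and unlearning together.
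\end{definition}

The maximum over $n'$ makes the retrained reference model accurate too, as in \citet{regehr}. Adding the training and unlearning costs is the convention of \citet[Appendix~F]{allouah}.

One function describes both the convex and the strongly convex rates:
\[
\Gamma(a)=\min\{aD,\ a^2/\mu\},\qquad\text{with }\Gamma(a)=aD\text{ when }\mu=0 .
\]
For example, projected stochastic subgradient descent with averaging (SGD) has expected excess risk at most $2\Gamma(G/\sqrt m)$ after $m$ independent samples. See Appendix~\ref{app:facts}.

\section{Deletion Capacity \& Reduction to Ordinary Learning}

\begin{definition}
Fix $n,d,G,D,L,\mu$ and budgets $\alpha,T,\eps$. A number $f\le n/8$ is \emph{feasible} if every $(G,D,L,\mu)$-problem has an $\eps$-unlearning pair of cost at most $T$ with $\LID\le\alpha$ on all distributions. The \emph{deletion capacity} $f^\star$ is the largest feasible $f$, or $0$ if there is none.
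\end{definition}

The retained points are not independent, since the choice of the forget set can encode information about the whole sample. Algorithm~\ref{alg:sub} deals with this by leaving most of the retained points unread.

\begin{algorithm}[ht]
\caption{Exact Unlearning via Subsampling}\label{alg:sub}
\textbf{Input:} a learner $\cB$ that takes $m\le n/4$ samples.

\emph{Training:} store $S$.

\emph{Unlearning:} draw $m$ points uniformly with replacement from $S\setminus S_f$, and return the output of $\cB$ on them.
\end{algorithm}

\begin{theorem}\label{thm:red}
Consider a $(G,D,L,\mu)$-problem. Suppose that $\cB$ has expected excess risk at most $\alpha_\cB$ on every distribution when given $m\le n/4$ independent samples. Then Algorithm~\ref{alg:sub} satisfies exact unlearning, and on every distribution
\[
\LID\lesssim\alpha_\cB+\Gamma(G/\sqrt n)+\Gamma(Gf/n).
\]
\end{theorem}

The proof, in Appendix~\ref{app:red}, has three steps. First, the law of the sampled indices is at most $e^f$ times their law without deletions. Without deletions, the unread points would be a valid test set. Second, a factor $e^f$ would cost $\sqrt{f/n}$ in an additive concentration bound, but it costs only $f/n$ in a multiplicative bound for a nonnegative quantity. Third, a convex loss is a linear function plus a nonnegative one, and the linear part concentrates uniformly in any dimension.

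With SGD as the learner, Algorithm~\ref{alg:sub} will turn out to be optimal whenever $\eps\le d$. It never reads the forget set. So if that set consists of arbitrary out-of-distribution points, it has no effect on the cost or on the output.

\section{Optimal Unlearning via Anchored Gradient Descent}

A larger budget $\eps$ lets the output keep some of what was learned from the deleted points. To measure the gain, define
\begin{equation}\label{eq:par}
\eta=\frac fn,\qquad \rho=\min\Big\{D,\frac{G\eta}\mu\Big\},\qquad \chi=1+\frac{L\rho}G,\qquad
\Phi=\min\Big\{e^{-\frac{\eps}{d+1}},\ \chi^{\frac d{d+2}}e^{-\frac{2\eps}{d+2}}\Big\}.
\end{equation}
Here $\rho$ is the scale on which deletions can move a minimizer, and $\Gamma(G\eta)=G\eta\rho$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\eps\ge0$, and put
\[
\mathcal R=\Gamma\Big(\frac G{\sqrt{\min\{n,T\}}}\Big)+\Gamma\Big(\frac{Gf}n\Big)\,\Phi .
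\]
\begin{enumerate}[label=(\alph*)]
\item On every $(G,D,L,\mu)$-problem, Algorithm~\ref{alg:anchor} satisfies $\eps$-unlearning, has cost at most $T$, and has $\LID\lesssim\mathcal R$ on every distribution.
\item Suppose $L\ge\max\{2\mu,G/D\}$. There is a $(G,D,L,\mu)$-problem in $\R^d$ on which every pair with weak $\eps$-unlearning and cost at most $T$ has $\LID\gtrsim\mathcal R$ on some distribution.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose $L\ge\max\{2\mu,G/D\}$, and let $\alpha_0=\Gamma(G/\sqrt{\min\{n,T\}})$. There are absolute constants $c,C>0$ with the following properties. If $\alpha<c\alpha_0$, no $f$ is feasible. If $\alpha\ge C\alpha_0$, then $1+f^\star\asymp1+n\eta^\star$, where $\eta^\star$ is the largest $\eta\le1/8$ with $\Gamma(G\eta)\Phi\le\alpha$. In particular, for $\eps\le d$,
\[
\eta^\star\asymp\min\Big\{1,\ \frac\alpha{GD}+\frac{\sqrt{\mu\alpha}}G\Big\}.
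\]
\end{corollary}

Total computation therefore acts as a threshold. Once it suffices for learning to accuracy $\alpha$, more of it changes the capacity by at most a constant factor.

For strongly convex losses with $D\ge G/\mu$ and $\kappa=L/\mu$, the rate is
\[
\frac{G^2}\mu\bigg[\frac1{\min\{n,T\}}+\frac{f^2}{n^2}\min\Big\{e^{-\frac\eps{d+1}},\ \Big(1+\frac{\kappa f}n\Big)^{\frac d{d+2}}e^{-\frac{2\eps}{d+2}}\Big\}\bigg].
\]
\citet{regehr} proved a lower bound of order $\frac{G^2}\mu\big(\frac1n+\frac{f^2}{n^2}e^{-2\eps/(d+2)}\big)$. Their upper bound is $\kappa$ times larger and uses $\widetilde O(\kappa n)$ gradients. Theorem~\ref{thm:main} shows that their lower bound is attained, with at most $n$ gradients, when $\eps=O(d)$ or $\kappa=O(n/f)$. In general neither of their bounds is tight.

\paragraph{The algorithm.}
Let $h(t)=\min\{\chi t^2,t\}$, and let $x\in(0,1]$ solve $x^dh(x)=e^{-\eps}$. Solving this equation separately for $x\ge1/\chi$ and $x<1/\chi$ gives
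\begin{equation}\label{eq:x}
h(x)=\Phi,\qquad x^d\,\Phi=e^{-\eps}.
\end{equation}
We use the Huber function with slope $G\eta$ and curvature $\nu$:
\begin{equation}\label{eq:H}
H(y)=\max_{\norm s\le G\eta}\Big\{\ip{s,y}-\frac{\norm s^2}{2\nu}\Big\},\qquad \nu=\frac{G\eta\chi}\rho .
\end{equation}
When $L=\infty$ we read $1/\nu=0$, so that $H(y)=G\eta\norm y$ and $h(t)=t$.

\begin{algorithm}[ht]
\caption{Unlearning via Anchored Gradient Descent}\label{alg:anchor}
\textbf{Input:} $m=\lfloor\min\{n,T\}/16\rfloor$, $N=\lceil n/2\rceil$, and the quantities in \eqref{eq:par}--\eqref{eq:H}.

\emph{Training:} put $S$ in uniformly random order. Run SGD on the first $m$ points to get $\ttr$.

\emph{Unlearning} (all draws are fresh, uniform and with replacement):
\begin{enumerate}[nosep,leftmargin=7mm]
\item Let $V$ be the last $N$ points of $S$, and let $R\subset V$ be the last $N-f$ points of $S\setminus S_f$.
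\item Run SGD on $m$ draws from $R$ to get $\tre$.
\item Average $\nabla\ell(\ttr;z)$ over $m$ draws from $V$, and subtract its average over $m$ draws from $R$. Let $v$ be the projection of the result onto $B(0,4G\eta)$. Set $\bar c=\ttr-v/(100\nu)$.
\item Toss a coin that shows heads with probability $1-\Phi$. If it shows heads, $x\le1/2$ and $\norm{\bar c-\tre}\le6\rho$, draw $c$ uniformly from $B(\bar c,12\rho x)$. Otherwise draw $c$ uniformly from $B(\tre,12\rho)$.
\item Run SGD on $m$ draws from $R$ with the loss $\ell(\theta;z)+100H(\theta-c)$. \textbf{Return} its output $\hat\theta$.
\end{enumerate}
\end{algorithm}

The deleted points reach the output only through the anchor $c$, and Step~4 hides their effect on it. The penalty stands in for them. When $c=\bar c$, the vector $v$ is a subgradient of the penalty at $\ttr$. It corrects the gradient of $\cL_R$ to that of $\cL_V$, as in the surrogate objectives of \citet{dane}. The penalty also grows fast enough to dominate the nonlinear part of the missing losses. Yet its slope is only $O(G\eta)$, so even a badly placed anchor costs only $O(\Gamma(G\eta))$. Appendices~\ref{app:upper} and~\ref{app:lower} give the proofs.

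\section{Suboptimality of Retraining via Empirical Risk Minimization}

For $\mu>0$, let $\theta^\star_R$ be the minimizer of $\cL_R$ over $\cW$. \emph{ERM retraining} returns $\theta^\star_{S\setminus S_f}$. Most certified methods for convex losses approximate this point. Without deletions it has the optimal risk $O(G^2/(\mu n))$ \citep{ssss}. By Theorem~\ref{thm:red}, this risk can be maintained through $\sqrt n$ deletions. ERM retraining does not maintain it.

\begin{theorem}\label{thm:erm}
Let $6\le f\le\sqrt n$.
\begin{enumerate}[label=(\alph*)]
\item For every $L\in[4,\infty]$ there are a $(4,2,L,1)$-problem in dimension $O(n^2)$ and a distribution $\cD$ with the following property. With probability at least $1/32$ over $S\sim\cD^n$, some forget set of size $f$ satisfies
\[
\Delta(\theta)\gtrsim\min\Big\{\frac{Lf}{n^2},\frac{\sqrt f}n\Big\}\qquad\text{whenever}\quad\norm{\theta-\theta^\star_{S\setminus S_f}}\le\frac{\sqrt f}{40n}.
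\]
\item On every problem with $\mu>0$, ERM retraining has $\LID\lesssim\dfrac{G^2}\mu\cdot\dfrac{\sqrt f\,\log^{3/2}n}n$.
\end{enumerate}
\end{theorem}

For $f=\sqrt n$ and $L\ge n^{3/4}$, ERM retraining can thus have risk of order $n^{-3/4}$. ERM on $n/4$ random draws from the same retained set has risk $O(1/n)$, by Theorem~\ref{thm:red}. By Jensen's inequality, the lower bound extends to any method that computes the minimizer to the stated precision and adds centered noise.

In the hard instance, the adversary deletes points so that the retained set becomes a word of an error-correcting code. The minimizer then moves in a direction attached to that word, which only unseen points penalize. The proof is in Appendix~\ref{app:erm}.

\section{Conclusion}

We have determined the minimax risk and the deletion capacity of convex Lipschitz learning under joint budgets for error, total computation and indistinguishability. For $\eps\le d$, exact unlearning by SGD on a fresh subsample is optimal. For larger $\eps$, a randomized anchor is optimal. The ERM of the retained data is in general not an optimal target.

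Our algorithms keep access to the data and toss fresh coins after the request. They minimize the sum of the training and unlearning costs, and we do not claim that their unlearning phase is cheaper than rerunning SGD. The theorems leave aside separate budgets for unlearning time and for storage.

\appendix
\section*{Appendix Organization}
Appendix~\ref{app:facts} lists the standard facts that we use. Appendix~\ref{app:red} proves the key generalization lemma and Theorem~\ref{thm:red}. Appendices~\ref{app:upper} and~\ref{app:lower} prove Theorem~\ref{thm:main} and Corollary~\ref{cor}. Appendix~\ref{app:erm} proves Theorem~\ref{thm:erm}.

\section{Standard Facts}\label{app:facts}

\begin{description}[leftmargin=0pt]
\item[(F1) Subgradients.] If $u$ minimizes a finite convex function over $\cW$, then the function has a subgradient $g$ at $u$ with $\ip{g,\theta-u}\ge0$ for all $\theta\in\cW$. We say that $g$ \emph{certifies} $u$. Every $g\in\partial\cL(u)$ equals $\E_zg_z$ for some choice of $g_z\in\partial\ell(u;z)$ \citep{bertsekas}. The same holds for empirical losses.

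\item[(F2) SGD.] Run projected SGD on $m$ independent samples, with subgradients of norm at most $G'$. A constant step with uniform averaging gives expected suboptimality at most $G'D/\sqrt m$. For a $\mu$-strongly convex objective, steps $2/(\mu(t+1))$ with weighted averaging give at most $2G'^2/(\mu(m+1))$ \citep[Section~6.1]{bubeck}. ``SGD'' means the variant with the smaller bound, which is at most $2\Gamma(G'/\sqrt m)$.

\item[(F3) Movement of minimizers.] Let $\mu>0$, let $g$ certify $u$, and let $g'\in\partial\cL_R(u)$. Then $\mu\norm{\theta^\star_R-u}\le\norm{g-g'}$. Indeed, strong convexity gives $\mu\norm{\theta_R^\star-u}^2\le-\ip{g',\theta^\star_R-u}\le\ip{g-g',\theta^\star_R-u}$.

\item[(F4) The function $\Gamma$.] It is increasing, and $\Gamma(ta)\le t^2\Gamma(a)$ for $t\ge1$. Hence $\Gamma(a+b)\lesssim\Gamma(a)+\Gamma(b)$, and $\E A^2\lesssim a^2$ implies $\E\,\Gamma(A)\lesssim\Gamma(a)$. Since $\norm{\theta-\theta^\star}\le D$ and $\Delta(\theta)\ge\frac\mu2\norm{\theta-\theta^\star}^2$, we also have
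\begin{equation}\label{eq:absorb}
a\norm{\theta-\theta^\star}\le\tfrac12\Delta(\theta)+\Gamma(a)\qquad(a\ge0,\ \theta\in\cW).
\end{equation}
\end{description}

\section{Proof of Theorem~\ref{thm:red}}\label{app:red}

Put $\omega(t)=\min\{Lt^2/2,\,2Gt\}$. By \eqref{eq:class}, for $u,\theta\in\cW$ and $g_z\in\partial\ell(u;z)$,
\begin{equation}\label{eq:breg}
0\le\ell(\theta;z)-\ell(u;z)-\ip{g_z,\theta-u}\le\omega(\norm{\theta-u}).
\end{equation}

\begin{lemma}\label{lem:key}
Let $V=(z_1,\dots,z_N)\sim\cD^N$, and let $f,M\le N/2$. Let $R\subset[N]$ with $|R|\ge N-f$ be chosen by any randomized rule that sees $V$. Given $(V,R)$, draw independent indices $i_1,\dots,i_M$, each uniform on $R$ or uniform on $[N]$. Let $\hat\theta\in\cW$ be a function of $z_{i_1},\dots,z_{i_M}$ and an independent seed.

Fix $u\in\cW$ and $g\in\partial\cL(u)$. There is a random variable $A_u\ge0$ with $\E A_u^2\lesssim G^2/N$ such that, almost surely,
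\begin{equation}\label{eq:key}
\cL(\hat\theta)-\cL(u)\le4\big[\cL_V(\hat\theta)-\cL_V(u)\big]-3\ip{g,\hat\theta-u}+\frac{4f}N\omega(\norm{\hat\theta-u})+A_u\norm{\hat\theta-u}.
\end{equation}
In particular,
\begin{equation}\label{eq:key2}
\Delta(\hat\theta)\le4\big[\cL_R(\hat\theta)-\cL_R(\theta^\star)\big]+\Big(\frac{16Gf}N+A_{\theta^\star}\Big)\norm{\hat\theta-\theta^\star}.
\end{equation}
\end{lemma}

\begin{proof}
Write $g=\E_zg_z$ as in (F1). Let $\hat g=\frac1N\sum_ig_{z_i}$, so that $\E\norm{\hat g-g}^2\le G^2/N$. Let $b(\theta,z)\in[0,1]$ be the middle term of \eqref{eq:breg} divided by $\omega(\norm{\theta-u})$, with $0/0=0$. Put $\bar b(\theta)=\E_zb(\theta,z)$. Let $I$ be the set of indices that are never drawn, and define
\[
Y=\sum_{i\in I}\Big(\tfrac12\bar b(\hat\theta)-b(\hat\theta,z_i)\Big).
\]
This is a function of $V$, the indices and the seed.

First consider the reference law $\mathbb P_0$ under which the indices are uniform on $[N]^M$ and independent of $V$. Condition on the indices, the drawn points and the seed. Then $\hat\theta$ is fixed, and the points $z_i$ with $i\in I$ are independent samples from $\cD$. Since $e^{-t}\le1-t/2$ on $[0,1]$, each of them satisfies $\E e^{-b(\hat\theta,z_i)}\le e^{-\bar b(\hat\theta)/2}$. Thus $\E_0e^Y\le1$.

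Under the true law, given $V$ and the seed, each index sequence has probability at most $(N-f)^{-M}$. So the true law has density at most
\[
\Big(\frac N{N-f}\Big)^M\le\exp\Big(\frac{Mf}{N-f}\Big)\le e^f
\]
with respect to $\mathbb P_0$, and $\E e^{Y-f}\le1$. The variable $X=\max\{Y-f,0\}$ therefore has $\mathbb P(X>t)\le e^{-t}$ and $\E X^2\le2$. Since $|I|\ge N/2$ and $b\ge0$,
\[
\bar b(\hat\theta)\le\frac4N\sum_{i=1}^Nb(\hat\theta,z_i)+\frac{4(f+X)}N .
\]
Put $y=\hat\theta-u$ and multiply by $\omega(\norm y)$:
\[
\cL(\hat\theta)-\cL(u)-\ip{g,y}\le4\big[\cL_V(\hat\theta)-\cL_V(u)-\ip{\hat g,y}\big]+\frac{4(f+X)}N\omega(\norm y).
\]
This gives \eqref{eq:key} with $A_u=4\norm{\hat g-g}+8GX/N$.

For \eqref{eq:key2}, take $u=\theta^\star$ and a certifying $g$, so that $-3\ip{g,y}\le0$. Then use $\omega(t)\le2Gt$ and the identity
\begin{equation}\label{eq:diff}
\cL_V-\cL_R=\frac{N-|R|}N\,(\cL_{V\setminus R}-\cL_R),
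\end{equation}
whose right side is $(2Gf/N)$-Lipschitz on $\cW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
The law of the output depends only on $S\setminus S_f$, so unlearning is exact. Fix $n'$ and a rule that selects the worst forget set for each $S$. Lemma~\ref{lem:key} applies with $V=S$, $N=n'$ and $M=m$. Let $\xi=\cL_R(\hat\theta)-\min_\cW\cL_R$. The learner receives independent samples from the uniform distribution on the retained points, so $\E\xi\le\alpha_\cB$. By \eqref{eq:key2} and \eqref{eq:absorb},
\[
\Delta(\hat\theta)\le8\xi+2\Gamma(16Gf/n'+A_{\theta^\star}).
\]
Take expectations, and use (F4) and $n'\ge7n/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

\begin{lemma}\label{lem:H}
The function $H$ is even, convex and $G\eta$-Lipschitz. For all $y,y'\in\R^d$:
\begin{enumerate}[label=(\roman*),nosep]
\item $H(y)\le G\eta\rho\,h(\norm y/\rho)$ and $2\eta\,\omega(\norm y)\le8H(y)$;
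\item $H(y+y')\le2H(y)+2H(y')$;
\item if $\norm w\le G\eta/2$, then $\frac12H(y)\le H(w/\nu+y)-H(w/\nu)-\ip{w,y}\le2H(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:H}. Explicitly, $H(y)=\nu\norm y^2/2$ for $\norm y\le G\eta/\nu$, and $H(y)=G\eta\norm y-(G\eta)^2/(2\nu)$ otherwise. So $H(y)$ is between one half of and all of
\[
\min\{\nu\norm y^2,G\eta\norm y\}=G\eta\rho\,h(\norm y/\rho).
\]
Together with $\nu\ge\eta L$, this gives (i).

Write $q_y(s)=\ip{s,y}-\norm s^2/(2\nu)$. Since $q_{2y}(s)=4q_y(s/2)$, we have $H(2y)\le4H(y)$. Convexity then gives (ii).

For (iii), substitute $w+s$ for $s$ in \eqref{eq:H}, and use $H(w/\nu)=\norm w^2/(2\nu)$. The middle expression becomes the maximum of $q_y$ over $B(-w,G\eta)$. This ball contains $B(0,G\eta/2)$ and lies in $B(0,2G\eta)$. Both bounds now follow from $q_y(s/2)\ge q_y(s)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
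The algorithm makes $5m\le T$ evaluations. Since $m+N\le n-f$, the first $m$ points are disjoint from $V$. Since $|S_f|\le f$, we do have $R\subset V$.

\paragraph{Unlearning analysis.}
The retained points appear in uniformly random order. So the joint law of the points of $R$ and of $\tre$ depends only on $S\setminus S_f$.

Condition on everything before Step~4. Whenever the small ball can be used, it lies inside $B(\tre,12\rho)$ and has relative volume $x^d$. Hence the density of $c$ with respect to the uniform law on $B(\tre,12\rho)$ takes values in $[\Phi,x^{-d}]$. By averaging, the same is true conditionally on $(R,\tre)$ alone.

For two requests with the same retained set, the laws of $(R,\tre,c)$ are therefore within a factor $x^{-d}/\Phi=e^\eps$ of each other, by \eqref{eq:x}. The output is computed from $(R,c)$ and fresh coins, so $\eps$-unlearning holds.

\paragraph{Utility analysis.}
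Fix $\cD$, $n'$ and a rule for choosing the forget set. Write $\gamma=\Gamma(G/\sqrt m)$. As $m\asymp\min\{n,T\}$, it suffices to prove $\E\Delta(\hat\theta)\lesssim\gamma+\Gamma(G\eta)\Phi$.

The shuffled dataset is i.i.d., so $\E\Delta(\ttr)\le2\gamma$. Let $\xi\ge0$ be the suboptimality of $\hat\theta$ for $\cL_R+100H(\cdot-c)$ over $\cW$. The subgradients in Step~5 have norm at most $G+100G\eta\le14G$, so $\E\xi\lesssim\gamma$.

Condition on the first $m$ points. Then $\ttr$ is fixed and $V\sim\cD^N$. The output is a function of $4m\le N/2$ draws from $V$ or $R$ and of an independent seed. So Lemma~\ref{lem:key} applies, with any $u$ determined by $\ttr$. Note that $f/N\le2\eta$.

\emph{Step 1: a bound for every anchor.}
Since $H$ is $G\eta$-Lipschitz,
\[
\cL_R(\hat\theta)-\cL_R(\theta^\star)\le\xi+100G\eta\norm{\hat\theta-\theta^\star}.
\]
Then \eqref{eq:key2} and \eqref{eq:absorb} give
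\begin{equation}\label{eq:always}
\Delta(\hat\theta)\lesssim\xi+\Gamma(A_{\theta^\star})+\Gamma(G\eta).
\end{equation}

\emph{Step 2: the empirical loss for a good anchor.}
Let $\mathcal E$ be the event that Step~4 uses the small ball. Put $e=c-\bar c$ and $y=\hat\theta-\ttr$. On $\mathcal E$, Lemma~\ref{lem:H}(i) gives
\begin{equation}\label{eq:He}
H(e)\le G\eta\rho\,h(12x)\le144\,\Gamma(G\eta)\Phi .
\end{equation}
With $w=v/100$, we have $\hat\theta-c=w/\nu+y-e$ and $\ttr-c=w/\nu-e$. Parts (iii) and (ii) of Lemma~\ref{lem:H} yield
\begin{align*}
100\big[H(\hat\theta-c)-H(\ttr-c)\big]&\ge\ip{v,y}+50H(y-e)-200H(e)\\
&\ge\ip{v,y}+25H(y)-250H(e).
\end{align*}
By the definition of $\xi$, it follows that
\[
\cL_R(\hat\theta)-\cL_R(\ttr)\le\xi-\ip{v,y}-25H(y)+250H(e).
\]
Let $v^\circ$ be the average of $\nabla\ell(\ttr;z)$ over $V$ minus its average over $R$. Then $\norm{v^\circ}\le2Gf/N\le4G\eta$. The projection in Step~3 of the algorithm cannot increase the distance to $v^\circ$, so $\E\norm{v-v^\circ}^2\le2G^2/m$. By \eqref{eq:diff}, \eqref{eq:breg} and Lemma~\ref{lem:H}(i),
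\[
(\cL_V-\cL_R)(\hat\theta)-(\cL_V-\cL_R)(\ttr)\le\ip{v^\circ,y}+\frac fN\omega(\norm y)\le\ip{v^\circ,y}+8H(y).
\]
Adding the last two displays gives
\begin{equation}\label{eq:emp}
\cL_V(\hat\theta)-\cL_V(\ttr)\le\xi+\norm{v-v^\circ}\norm y-17H(y)+250H(e).
\end{equation}

\emph{Step 3: the population loss for a good anchor.}
Let $u$ minimize $\cL+H(\cdot-\ttr)$ over $\cW$. Comparison with $\ttr$ gives
\begin{equation}\label{eq:u}
\Delta(u)+H(u-\ttr)\le\Delta(\ttr).
\end{equation}
There are $g\in\partial\cL(u)$ and $s\in\partial H(u-\ttr)$ such that $g+s$ certifies $u$. Hence
\[
-\ip{g,\hat\theta-u}\le\ip{s,\hat\theta-u}\le H(y)-H(u-\ttr)\le H(y).
\]
By Lemma~\ref{lem:H}, also $\frac{4f}N\omega(\norm{\hat\theta-u})\le32H(\hat\theta-u)\le64H(y)+64H(u-\ttr)$. So \eqref{eq:key} gives
\begin{equation}\label{eq:pop}
\cL(\hat\theta)-\cL(u)\le4\big[\cL_V(\hat\theta)-\cL_V(u)\big]+67H(y)+64H(u-\ttr)+A_u\norm{\hat\theta-u}.
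\end{equation}
The points $\ttr$ and $u$ are independent of $V$, and $|\ell(\ttr;z)-\ell(u;z)|\le G\norm{\ttr-u}$. A variance bound gives
\begin{equation}\label{eq:Z}
\cL_V(\ttr)-\cL_V(u)\le\Delta(\ttr)+Z\norm{\ttr-u},\qquad Z\ge0,\quad\E Z^2\le G^2/N .
\end{equation}
Insert \eqref{eq:emp} and \eqref{eq:Z} into \eqref{eq:pop}. The coefficient of $H(y)$ is $67-68<0$, so this term can be dropped. Put $A=A_u+4Z+4\norm{v-v^\circ}$, which has $\E A^2\lesssim G^2/m$. Using \eqref{eq:u}, we obtain
\[
\Delta(\hat\theta)\le68\Delta(\ttr)+4\xi+1000H(e)+A\big(\norm{\hat\theta-\theta^\star}+\norm{\ttr-\theta^\star}+\norm{u-\theta^\star}\big).
\]
Apply \eqref{eq:absorb} to each of the three distances, and then use \eqref{eq:u} and \eqref{eq:He}. On $\mathcal E$ this gives
\[
\Delta(\hat\theta)\lesssim\Delta(\ttr)+\xi+\Gamma(A)+\Gamma(G\eta)\Phi .
\]
Off $\mathcal E$ we use \eqref{eq:always}. Taking expectations over all the randomness,
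\begin{equation}\label{eq:almost}
\E\Delta(\hat\theta)\lesssim\gamma+\Gamma(G\eta)\big(\Phi+\mathbb P(\mathcal E^c)\big).
\end{equation}

\emph{Step 4: the probability of a bad anchor.}
If $x>1/2$, then $\Phi=h(x)>1/4$ and we are done. Otherwise $\mathbb P(\mathcal E^c)\le\Phi+p$, where $p=\mathbb P(\norm{\bar c-\tre}>6\rho)$. It remains to show $p\,\Gamma(G\eta)\lesssim\gamma$.

We always have $\norm{\bar c-\ttr}\le G\eta/\nu\le\rho$. So $p=0$ if $\rho=D$. If $\eta\le1/\sqrt m$, then $\Gamma(G\eta)\le\gamma$. In the remaining case $G/(\mu\sqrt m)<\rho=G\eta/\mu<D$, so $\Gamma(G\eta)=\mu\rho^2$ and $\gamma=G^2/(\mu m)$.

Choose subgradients at $\theta^\star$ whose mean $g^\star$ certifies $\theta^\star$, and let $\hat g^\star$ be their average over $V$. Their average over $R$ is within $4G\eta$ of $\hat g^\star$. By (F3), $\norm{\theta^\star_R-\theta^\star}\le4\rho+\norm{\hat g^\star-g^\star}/\mu$. Thus $\norm{\bar c-\tre}\le5\rho+W$, where
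\[
W=\norm{\ttr-\theta^\star}+\norm{\tre-\theta^\star_R}+\norm{\hat g^\star-g^\star}/\mu .
\]
By (F2) and strong convexity, $\E W^2\lesssim G^2/(\mu^2m)$. Markov's inequality gives $p\,\mu\rho^2\le\mu\,\E W^2\lesssim\gamma$. With \eqref{eq:almost}, this completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Replace $D$ by $\min\{D,G/(2\mu)\}$. This leaves $\rho$ and $\Phi$ unchanged, and it changes $\Gamma$ by at most a factor of two on $[0,G]$. We may thus assume $2\mu\le G/D\le L$. Let $\cW=B(0,D/2)$. We give one family of data points for each term of $\mathcal R$. The problem is their disjoint union. Let $\alpha$ be the supremum of $\LID$ over distributions.

\paragraph{The sampling term.}
This is the classical two-point argument. For $z=\pm1$, let $\ell(\theta;z)=\frac\mu2\norm\theta^2-\frac G2z\ip{e_1,\theta}$, which satisfies \eqref{eq:class}. Put $k=\min\{n,T\}$, and let $\cD_\pm$ have mean $\pm1/(4\sqrt k)$.

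With an empty forget set, the pair sees at most $k$ independent samples. The Kullback--Leibler divergence between its two output laws is at most $3/16$, so their total variation distance is at most $1/2$. Let $a=G/(8\sqrt k)$. The two population losses have a nonnegative sum, and each has minimum at most $-\Gamma(a)/4$. So the two excess risks sum to at least $\Gamma(a)/2$ at every point. It follows that $\alpha\ge\Gamma(a)/8\gtrsim\Gamma(G/\sqrt k)$.

\paragraph{The deletion term.}
This part does not use the bound on the cost. Put
\[
\lambda=G\eta/\rho=\max\{\mu,G\eta/D\}\le G/(2D)\le L/2 .
\]
Let $J(y)=\max_{\norm s\le G/4}\{\ip{s,y}-\norm s^2/L\}$. This Huber function is $(G/4)$-Lipschitz and $(L/2)$-smooth, and $J(y)\ge\frac18\min\{L\norm y^2,G\norm y\}$. The data points are a symbol $\bot$ and the vectors $a\in B(0,\rho/8)$, with
\[
\ell(\theta;\bot)=\frac\lambda2\norm\theta^2,\qquad
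\ell(\theta;a)=\frac\lambda2\norm\theta^2-\frac{2\lambda}\eta\ip{a,\theta}+J(\theta-a).
\]
Each of the three summands has subgradients of norm at most $G/4$ on $\cW$, and \eqref{eq:class} holds.

Let $\cD_a$ put mass $\eta/2$ on $a$ and the rest on $\bot$. Its excess risk is $\Delta_a(\theta)=\frac\lambda2\norm{\theta-a}^2+\frac\eta2J(\theta-a)$. Therefore $\norm{\theta-a}\ge t\rho$ implies
\begin{equation}\label{eq:growth}
\Delta_a(\theta)\ge G\eta\rho\Big(\frac{t^2}2+\frac1{16}\min\{(\chi-1)t^2,t\}\Big)\ge\frac{G\eta\rho}{16}h(t).
\end{equation}

Write $\beta=\alpha/(G\eta\rho)$. Let $Q$ be the output law on $n-f$ copies of $\bot$ with an empty forget set. The utility guarantee for the point mass at $\bot$ gives $\E_Q\norm\theta^2\le2\beta\rho^2$. Hence $Q(\norm\theta\ge\rho/32)\le2^{11}\beta$.

Set $t=x/32$, and let $a$ be uniform on the shell $\rho/16\le\norm a\le\rho/8$. The ball $B_a=B(a,t\rho)$ lies in $\{\norm\theta\ge\rho/32\}$. By comparing volumes, it contains any given point with probability at most $2(8t)^d\le x^d$. So we can fix $a$ with
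\[
Q(B_a)\le2^{11}\beta x^d .
\]
By Markov's inequality, with probability at least $1/2$ a sample $S\sim\cD_a^n$ contains at most $f$ copies of $a$. For each such $S$, delete exactly $f$ points, including all these copies. The retained set is then $n-f$ copies of $\bot$. There are two cases.

If one of these requests outputs a point of $B_a$ with probability at least $1/2$, then \eqref{eq:weak} gives $e^{-\eps}/4\le2^{11}\beta x^d$. By \eqref{eq:x}, $\beta\ge2^{-13}\Phi$. Otherwise the output misses $B_a$ with overall probability at least $1/4$, and \eqref{eq:growth} gives $\beta\ge h(x/32)/64\ge2^{-16}\Phi$. In both cases $\alpha\gtrsim\Gamma(G\eta)\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Regard $\Psi(\eta)=\Gamma(G\eta)\Phi=G\eta\rho\Phi$ as a function of $\eta$. Both $\rho$ and $\Phi$ are nondecreasing in $\eta$, so $\Psi(t\eta)\le t\Psi(\eta)$ for $t\le1$. By Theorem~\ref{thm:main}, the optimal risk lies between $c(\alpha_0+\Psi(f/n))$ and $\frac C2(\alpha_0+\Psi(f/n))$, for some absolute constants $c\le1\le C$.

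If $f$ is feasible, then $\alpha\ge c\alpha_0$ and $\Psi(cf/n)\le\alpha$, so $cf\le n\eta^\star$. Conversely, if $\alpha\ge C\alpha_0$, then every $f$ with $1\le f\le n\eta^\star/C$ is feasible. For $\eps\le d$ we have $e^{-2}\le\Phi\le1$, and inverting $\Gamma$ gives the last formula.
\end{proof}

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

\begin{proof}[Proof of part (a)]
Let $\cD$ be uniform on $[n^2]$. The $n$ samples are distinct with probability at least $1/2$. Put $k=n-f$ and $b=\lfloor f/6\rfloor\ge f/12$.

\paragraph{A code that deletions can reach.}
Call two $k$-subsets $A,A'$ of $[n^2]$ \emph{close} if $|A\setminus A'|\le b$. The number of sets close to a given one is at most
\[
\sum_{j\le b}\binom kj\binom{n^2-k}j\le n^{3b}\le n^{f/2}\le(n/f)^f\le\binom nf .
\]
Select each $k$-subset independently with probability $p=1/\binom nf$. Let $\cC$ consist of the selected sets that are close to no other selected set.

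Fix an $n$-set $S$. For each $k$-set $A\subset S$, consider the event that $A$ is selected, while no other subset of $S$ and no other set close to $A$ is selected. These $1/p$ events are disjoint. Each has probability at least $p(1-p)^{2/p}\ge p/16$, and each implies $A\in\cC$. So we can fix $\cC$ such that at least $1/16$ of all $n$-sets contain a member of $\cC$. With probability at least $1/32$ over the sample, some $f$ deletions then leave a retained set $A\in\cC$.

\paragraph{The loss.}
Let $e_z$, $z\in[n^2]$, be orthonormal, and write $\mathbf 1_A=\sum_{z\in A}e_z$. In an orthogonal space of dimension $O(n\log n)$, choose unit vectors $v_A$, $A\in\cC$, with $|\ip{v_A,v_{A'}}|\le1/2$ for $A\ne A'$. Random normalized sign vectors work by Hoeffding's inequality, since $|\cC|\le n^{2n}$. Put $\tau=\sqrt{b/2}$, and define
\[
p_A=\frac{\mathbf 1_A+\tau v_A}k,\qquad w_A=\frac{\mathbf 1_A-\tau v_A}k,\qquad
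C_z=\operatorname{conv}\big(\{0\}\cup\{p_A:z\in A\in\cC\}\big).
\]
Let $\varphi(t)=\max_{0\le s\le1}\{st-s^2/(2(L-1))\}$, and set
\[
\ell(\theta;z)=\tfrac12\norm\theta^2-2\ip{e_z,\theta}+\varphi(\operatorname{dist}(\theta,C_z)),\qquad\cW=B(0,1).
\]
The last term is the Moreau envelope of $\operatorname{dist}(\cdot,C_z)$, or the distance itself if $L=\infty$. It is convex, $1$-Lipschitz and $(L-1)$-smooth. So this is a $(4,2,L,1)$-problem.

\paragraph{The minimizer on a codeword.}
Let $A\in\cC$. For every other $A'\in\cC$,
\[
k^2\ip{w_A,p_{A'}-p_A}=-|A\setminus A'|+\tau^2(1-\ip{v_A,v_{A'}})\le-b+\tfrac32\tau^2<0 .
\]
Also $k^2\ip{w_A,0-p_A}=\tau^2-k<0$. Hence $w_A$ is an outer normal of $C_z$ at $p_A$ for every $z\in A$. Moreover, $\norm{w_A}\le1$.

Put $\theta_A=p_A+w_A/L$. For every $z\in A$, the last term of the loss then has the subgradient $(1-1/L)w_A$ at $\theta_A$. So $\cL_A$ has the subgradient
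\[
\theta_A-2\cdot\mathbf 1_A/k+(1-1/L)w_A=p_A+w_A-2\cdot\mathbf 1_A/k=0
\]
there. Since $1/\sqrt k\le\norm{\theta_A}\le2/\sqrt k\le1$, the point $\theta_A$ is the ERM of $A$.

\paragraph{Its population risk.}
Suppose $\norm{\theta-\theta_A}\le\sqrt f/(40n)$. This radius is at most $\tau/(8k)$, because $\tau\ge\sqrt{f/24}$. For $z\notin A$, we have $\ip{v_A,\cdot}\le\tau/(2k)$ on $C_z$, whereas $\ip{v_A,\theta_A}=(1-1/L)\tau/k\ge3\tau/(4k)$. So $\operatorname{dist}(\theta,C_z)\ge\tau/(8k)$ for at least half of all $z$.

Next, $\norm\theta\ge7/(8\sqrt n)\ge4/n$ and $\norm{\E e_z}=1/n$. Thus $\frac12\norm\theta^2-2\ip{\E e_z,\theta}\ge0$. As $\cL(0)=0$, we conclude that
\[
\Delta(\theta)\ge\cL(\theta)\ge\frac12\varphi\Big(\frac\tau{8k}\Big)\gtrsim\min\Big\{\frac{Lf}{n^2},\frac{\sqrt f}n\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
We telescope over held-out sets of dyadic sizes. \citet{bkz} use a related dyadic decomposition for stable algorithms.

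Fix $n'$ and a deletion rule, and let $R$ be the set of retained indices. Order all indices uniformly at random, independently of the data. Choose $J$ with $n/8<2^J\le n/4$. For $0\le j\le J$, let $K_j$ be the first $2^j$ indices of $R$, and let $u_j=\theta^\star_{R\setminus K_j}$. Put $u_{J+1}=\theta^\star$ and $\sigma=G/(\mu n)$.

\paragraph{Distances.}
Choose subgradients at $\theta^\star_R$ whose average $\bar g_R$ certifies it, and write $\bar g_K$ for their average over $K$. By (F3),
\[
\mu\norm{u_j-\theta^\star_R}\le\norm{\bar g_{R\setminus K_j}-\bar g_R}=\frac{2^j}{|R|-2^j}\norm{\bar g_{K_j}-\bar g_R}.
\]
The last norm has second moment at most $G^2/2^j$, so $\E\norm{u_j-\theta_R^\star}^2\lesssim2^j\sigma^2$. Applying (F3) at $\theta^\star$, as in Step~4 of Appendix~\ref{app:upper}, gives $\E\norm{\theta^\star_R-\theta^\star}^2\lesssim(n+f^2)\sigma^2\lesssim2^J\sigma^2$. Hence
\begin{equation}\label{eq:d1}
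\E\norm{u_j-u_{j+1}}^2\lesssim2^j\sigma^2\qquad(0\le j\le J).
\end{equation}

\paragraph{Held-out losses.}
Condition on the data, and let $\Lambda=\min_\cW\cL_R$. A uniformly random subset $B\subset R$ of fixed size has $\E\min_\cW\cL_B\le\Lambda$. The value $\cL_R(u_j)\ge\Lambda$ is a fixed convex combination of $\cL_{K_j}(u_j)$ and $\min_\cW\cL_{R\setminus K_j}$. So $\E\cL_{K_j}(u_j)\ge\Lambda$.

For the other direction, add the first point $z$ of $K_j$ to $R\setminus K_j$, and call the result $B$. By (F3), $\norm{\theta_B^\star-u_j}\lesssim\sigma$. Given $B$, the point $z$ is uniform in $B$. Therefore
\[
\E\cL_{K_j}(u_j)=\E\,\ell(u_j;z)\le\E\min_\cW\cL_B+O(G\sigma)\le\Lambda+O(G\sigma).
\]
By symmetry, $\E\cL_{K_j}(u_{j+1})=\E\cL_{K_{j+1}}(u_{j+1})\ge\Lambda$ for $j<J$. Also $\E\cL_{K_J}(\theta^\star)=\cL_R(\theta^\star)\ge\Lambda$. Hence
\begin{equation}\label{eq:d2}
\E\big[\cL_{K_j}(u_j)-\cL_{K_j}(u_{j+1})\big]\lesssim G\sigma\qquad(0\le j\le J).
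\end{equation}

\paragraph{Deviations.}
With $0/0=0$, define
\[
Y_j=\frac{2^{j/2}\,\big|(\cL-\cL_{K_j})(u_j)-(\cL-\cL_{K_j})(u_{j+1})\big|}{G\norm{u_j-u_{j+1}}}.
\]
For a fixed order and a fixed index set $R$, the models $u_j$ and $u_{j+1}$ are independent of the points in $K_j$. Hoeffding's inequality then gives $\mathbb P(Y_j>t)\le2e^{-t^2/2}$. There are at most $(n+1)^f$ possible sets $R$. A union bound gives $\E Y_j^2\lesssim f\log n$ for the set chosen by the adversary.

By \eqref{eq:d1}, \eqref{eq:d2} and the Cauchy--Schwarz inequality,
\[
\E[\cL(u_j)-\cL(u_{j+1})]\lesssim G\sigma\sqrt{f\log n}.
\]
Sum over the $O(\log n)$ values of $j$, and add $\E[\cL(\theta^\star_R)-\cL(u_0)]\lesssim G\sigma$. This gives the claimed bound.
\end{proof}

\end{document}
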